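# Precise Observations Can Destroy the Minimaxity of Heteroscedastic SURE Estimates

Claude

*Autonomous unpublished manuscript*

Suppose that a shrinkage estimator of several normal means has smaller risk than the raw observations at every parameter value. Does it keep this property when further, more precisely measured means join the problem? For the three parametric SURE estimators of Xie, Kou, and Brown (2012), we show that it need not, and we locate the point at which it fails. Take independent normal observations with known variances under total squared-error loss. Scale the largest variance to one, and let $S$ and $K$ be the sum of the variances and the sum of their squares. Uniformly over all dimensions and variances, each of the three estimators has maximum risk
$$S+\left(c_0\sqrt S-K^2/S\right)^+ +O(S^{0.48}),\qquad c_0=2\max_{x\ge0}x\Phi(-x)\approx0.3399 .$$
For large $S$, each dominates the raw observations if $K^2/S^{3/2}$ exceeds $c_0$ by a fixed margin, and none is minimax if it falls short by a fixed margin. When $K\le S^{4/5}$, we also obtain the entire risk function to the same accuracy. The semiparametric SURE estimators are safer, although they optimize over a larger class: their risk never exceeds $S$ by more than a constant multiple of $\log^2(eS)$.

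KEY WORDS: Heteroscedasticity; Maximum risk; Minimaxity; Shrinkage estimator; Stein's unbiased risk estimate (SURE).

## 1. INTRODUCTION

Much of the appeal of shrinkage comes from a guarantee. The estimator of James and Stein (1961) pools information across groups, and its total risk is below that of the raw observations whether or not the groups resemble one another. With equal variances, the guarantee survives when more groups are brought in. This encourages the habit of pooling every available group.

With unequal variances, the guarantee is well understood for estimators given by explicit formulas; see Bock (1975), Berger (1976), Casella (1980), Tan (2015), and Weinstein et al. (2018). A typical sufficient condition asks that a sum of powers of the variances be at least a fixed multiple of its largest term. For example, the rule
$$X_i-\frac{\sum_jA_j^2}{\sum_jA_j^2X_j^2}\,A_iX_i, \tag{1.1}$$
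where $A_i$ is the variance of $X_i$, is minimax when $\sum_iA_i^2\ge4\max_iA_i^2$ (Tan 2015, Corollary 1). Additional groups with small variances can only help such a condition.

Xie, Kou, and Brown (2012), hereafter XKB, proposed choosing the hyperparameters of the normal hierarchical model by minimizing Stein's (1981) unbiased risk estimate. They proved asymptotic optimality and listed minimaxity among the topics for future work. With equal variances, their basic estimator dominates the observations in five or more dimensions (Tibshirani and Rosset 2019). With unequal variances, the simulations of Tan (2015) show that it can fail to be minimax. We know of no published criterion that separates the two outcomes. Far from the origin, the basic estimator agrees to first order with (1.1), so one might expect a criterion of the usual kind.

This article asks whether adding precisely measured groups can destroy the guarantee. It can, however many groups one starts with. We determine the maximum risk of all three parametric SURE estimators up to a lower-order error. As $\sum_iA_i/A_{\max}\to\infty$, the boundary of minimaxity is
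$$\frac{\left(\sum_iA_i^2\right)^2}{A_{\max}^{5/2}\left(\sum_iA_i\right)^{3/2}}=0.3399\ldots. \tag{1.2}$$
The total variance is in the denominator, and a large number of small variances can drive the ratio to zero. Beyond the boundary, the excess over the risk of the observations can reach the order $(A_{\max}\sum_iA_i)^{1/2}$. For the semiparametric estimators of XKB, we show that the excess is at most $A_{\max}$ times a squared logarithm.

Section 2 defines the estimators. Section 3 gives an expansion of their risk functions, and Section 4 derives the maximum risk and the boundary (1.2). Section 5 treats the semiparametric estimators. Section 6 works out two examples, and Section 7 concludes. All proofs are in the Appendix.

## 2. BASIC SETUP

We observe independent variables
$$X_i\sim N(\theta_i,A_i),\qquad i=1,\ldots,p,\quad p\ge2,$$
with known variances and arbitrary fixed means. After rescaling and relabeling, we may assume that $1=A_1\ge A_2\ge\cdots\ge A_p>0$. Put
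$$S=\sum_iA_i,\qquad K=\sum_iA_i^2,$$
so that $1<K\le S\le p$ and $S^2\le pK$.

We use total squared-error loss, without dividing by $p$. The estimator $X$ is minimax with constant risk $S$. The *excess risk* of an estimator $\hat\theta$ is
$$\Delta(\theta)=E\|\hat\theta-\theta\|^2-S .$$
Thus $\sup_\theta\Delta(\theta)\ge0$, with equality exactly when $\hat\theta$ is minimax.

Under the prior $\theta_i\sim N(\mu,\lambda)$, the Bayes rule moves $X_i$ a fraction $A_i/(A_i+\lambda)$ of the way to $\mu$. It is convenient to use the prior precision $s=1/\lambda\in[0,\infty]$ and to write
$$b_i(s)=\frac{A_is}{1+A_is},\qquad F(s)=\sum_iA_ib_i(s).$$
The three parametric estimators of XKB differ in their shrinkage location $m_s$ and in a constant $\kappa$:

| Estimator | Shrinks toward | $m_s(x)$ | $\kappa$ |
|---|---|---|---|
| $\hat\theta^{\rm SURE}$ | the origin | $0$ | $1$ |
| $\hat\theta^{G}$ | the grand mean | $\bar x$ | $1-1/p$ |
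| $\hat\theta^{M}$ | a location chosen by SURE | $\sum_ib_i(s)^2x_i\big/\sum_ib_i(s)^2$ | $1$ |

In the last row, SURE has already been minimized over $\mu$, and $m_0(x)=\sum_iA_i^2x_i/K$ by continuity. Define the linear map $T_s$ by $(T_sx)_i=b_i(s)\{x_i-m_s(x)\}$. Each of the three estimators is
$$\hat\theta=X-T_{\hat s}X,\qquad \hat s\in\arg\min_{0\le s\le\infty}Q(s),\qquad Q(s)=\|T_sX\|^2-2\kappa F(s). \tag{2.1}$$
The criterion of XKB is $\{S+Q(s)\}/p$. Our results hold for any measurable choice of a global minimizer. We use the phrase *parametric SURE estimator* for any one of the three.

Several earlier ideas enter the analysis. The control of SURE through partial sums goes back to Li (1986) and was used by XKB. Kneip (1994) obtained oracle inequalities with square-root remainders for ordered smoothers. Bellec and Zhang (2021) showed that a remainder of this order can really occur when SURE selects between two estimators. Risk criteria for ridge-type rules are known to have multiple local minima on occasion (Stephenson et al. 2021). The minimizer can then jump, which prevents a direct application of Stein's identity to the tuned estimator (Tibshirani and Rosset 2019). To decide minimaxity, we need the exact cost of such a jump and the smallest gain from shrinkage that can accompany it.

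## 3. RISK FUNCTION OF THE PARAMETRIC SURE ESTIMATORS

For a given $\theta$, let
$$V(s)=\|T_s\theta\|^2,\qquad H(s)=\sum_iA_i\{2b_i(s)-b_i(s)^2\},\qquad r(s)=V(s)-H(s).$$
Then $r(s)$ is the excess risk of the rule with fixed factors $b_i(s)$ and fixed location $m_s(\theta)$. It is the squared bias minus the saving in variance. For $\hat\theta^M$, the number $S+\min_sr(s)$ is the oracle risk used in Section 7 of XKB.

We split the range of $s$ into light and heavy shrinkage. Let $s_*$ solve $F(s_*)=S^{0.95}$, and put
$$r_1=\min_{s\le s_*}r(s),\qquad r_2=\min_{s\ge s_*}r(s).$$
Let $s^\circ\ge s_*$ attain $r_2$, and define
$$\sigma^2=\sum_iA_i(T_{s^\circ}\theta)_i^2,\qquad \Psi=|r_2-r_1|\;\Phi\!\left(-\frac{|r_2-r_1|}{2\sigma}\right),$$
where $\Phi$ is the standard normal distribution function and $\Psi=0$ if $\sigma=0$.

*Theorem 3.1.* There is an absolute constant $C$ such that, whenever $K\le S^{4/5}$, each parametric SURE estimator satisfies
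$$\sup_{\theta\in\mathbb R^p}\left|\Delta(\theta)-\min(r_1,r_2)-\Psi\right|\le CS^{0.48}.$$

To this accuracy, minimizing SURE over a continuum amounts to choosing between two rules, the best light one and the best heavy one. SURE sees the difference between their risks with a normal error of standard deviation $2\sigma$, and $\Psi$ is the expected cost of choosing wrongly. No condition is imposed on $\theta$.

For a given $\sigma$, the largest possible value of $\Psi$ is $c_0\sigma$, where
$$c_0=2\max_{x\ge0}x\Phi(-x)\approx0.3399 .$$
The maximum is attained at $x_0\approx0.752$. The same maximization appears in minimax regret choice between two treatments (e.g., Hirano and Porter 2009). It yields the worst-case distance from the oracle.

*Corollary 3.1.* If $K\le S^{4/5}$, each parametric SURE estimator satisfies
$$\sup_\theta\left\{\Delta(\theta)-\min_sr(s)\right\}=c_0\sqrt S+O(S^{0.48}).$$

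Here and below, the constants implied by $O(\cdot)$ are absolute.

## 4. MAXIMUM RISK AND MINIMAXITY

Our main result places no restriction on the variances.

*Theorem 4.1.* There is an absolute constant $C$ such that the following statements hold for every $p\ge2$, all variances, and each parametric SURE estimator.

(a) The maximum excess risk satisfies
$$\left|\sup_\theta\Delta(\theta)-\left(c_0\sqrt S-\frac{K^2}{S}\right)^+\right|\le CS^{0.48}.$$

(b) If $K^2/S\ge c_0\sqrt S+CS^{0.48}$, then $\Delta(\theta)<0$ for every $\theta\in\mathbb R^p$.

Part (b) is an exact dominance statement. It does not follow from part (a), and it covers remote values of $\theta$ at which the gain from shrinkage tends to zero.

The two terms in part (a) can be understood from the mean vector used in the proof, $\theta\approx(\sqrt S,0,\ldots,0)$. Heavy shrinkage removes almost all of the variance $S$. It also sets the first estimate near zero, at a cost of about $S$ in squared bias. Light shrinkage leaves the first observation almost intact and gains about $K^2/S$. The two choices are nearly tied, and SURE compares them with an error of about $2\sqrt S\,(X_1-\theta_1)$. Its mistakes cost $c_0\sqrt S$. Precise observations increase $S$ while hardly changing $K$, so they raise the cost and reduce the gain.

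Write $\tau=K^2/S^{3/2}$, which is the left side of (1.2).

*Corollary 4.1.* For each $\delta>0$ there is an $S_\delta$ such that, when $S\ge S_\delta$, all three parametric SURE estimators dominate $X$ if $\tau\ge c_0+\delta$, and none is minimax if $\tau\le c_0-\delta$.

The next corollary answers the question posed in the Introduction.

*Corollary 4.2.* Fix any variances $A_1,\ldots,A_p$, and append $m$ observations of variance $m^{-1/2}$. In the enlarged problem, each parametric SURE estimator has
$$\sup_\theta\Delta(\theta)=\{c_0+o(1)\}\,m^{1/4}\qquad\text{as }m\to\infty.$$

One can also ask how many groups guarantee dominance when only the spread of the variances is known. If $A_1/A_p\le\rho$, then $p\ge4\rho^2$ suffices for the explicit rule (1.1). SURE requires the fifth power of $\rho$.

*Corollary 4.3.* Fix $\delta>0$ and let $\rho$ be sufficiently large.

(a) If $p\ge(c_0^2+\delta)\rho^5$, the three parametric SURE estimators dominate $X$ for all variances with $A_1/A_p\le\rho$.

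(b) If $\rho^2\le p\le(c_0^2-\delta)\rho^5$, none of them is minimax for the variances $(1,1/\rho,\ldots,1/\rho)$.

These conclusions are consistent with the asymptotic optimality proved by XKB, which concerns differences of order $p$ in total risk.

## 5. SEMIPARAMETRIC SURE ESTIMATORS

XKB also considered estimators $X_i-b_i(X_i-\mu)$ in which the factors $b_i\in[0,1]$ are restricted only by

$$\text{(MON)}\qquad b_i\le b_j\quad\text{whenever }A_i\le A_j .$$

Their estimators $\hat\theta^{SG}$ and $\hat\theta^{SM}$ minimize
$$\sum_i\left\{b_i^2(X_i-\mu)^2-2\kappa A_ib_i\right\} \tag{5.1}$$
under this restriction. The first takes $\mu=\bar X$ and $\kappa=1-1/p$. The second takes $\kappa=1$ and minimizes over $\mu$ as well.

*Theorem 5.1.* Let $\hat\mu$ be any real-valued statistic and let $0<\kappa\le1$. Let $\hat b$ minimize (5.1) at $\mu=\hat\mu$ over $[0,1]^p$ subject to (MON). Then the estimator $X_i-\hat b_i(X_i-\hat\mu)$ satisfies
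$$\sup_\theta\Delta(\theta)\le C\log^2(eS)$$
for an absolute constant $C$. In particular, this holds for $\hat\theta^{SG}$ and $\hat\theta^{SM}$.

Thus, when $S\to\infty$ and $\tau$ stays below $c_0$ by a fixed margin, fitting up to $p$ shrinkage factors gives a smaller maximum risk than fitting one. The reason is that the monotone class is closed under scaling the factors down. At a minimizer of (5.1), the estimated gain is therefore at least the squared distance by which the data are moved. A large move with almost no estimated gain, which causes the failure in Section 4, is never selected.

## 6. EXAMPLES

*Example 6.1.* Take $n$ observations of variance one and $m$ observations of variance $n^{-1/2}$. Then
$$\tau=\frac{(n+m/n)^2}{(n+m/\sqrt n)^{3/2}} .$$
For large $n$, this first decreases and then increases in $m$. As $n\to\infty$, it tends to $x^{-3/2}$ if $m\sim xn^{11/6}$, and to $x^{1/2}$ if $m\sim xn^{5/2}$. For any small fixed $\delta>0$ and all large $n$, Corollary 4.1 gives the three regimes in Table 1. As identical precise groups are added, dominance is lost and later regained.

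Table 1. The parametric SURE estimators in Example 6.1, where $c_0^{-2/3}\approx2.05$ and $c_0^2\approx0.116$

| Number of precise observations | Conclusion |
|---|---|
| $m\le(c_0^{-2/3}-\delta)\,n^{11/6}$ | Dominate $X$ |
| $(c_0^{-2/3}+\delta)\,n^{11/6}\le m\le(c_0^2-\delta)\,n^{5/2}$ | Not minimax |
| $m\ge(c_0^2+\delta)\,n^{5/2}$ | Dominate $X$ |

*Example 6.2.* Let $A_i=i^{-\gamma}$ for a fixed $\gamma\in[0,1]$, and let $p\to\infty$. Then $S\to\infty$. For $\gamma<1/2$,
$$\tau\sim\frac{(1-\gamma)^{3/2}}{(1-2\gamma)^2}\;p^{(1-5\gamma)/2},$$
and $\tau\to0$ for $\gamma\ge1/2$. At $\gamma=1/5$ the limit is about $1.99$, which exceeds $c_0$. The parametric SURE estimators are therefore minimax for all large $p$ if and only if $\gamma\le1/5$. By comparison, the rule (1.1) is minimax for all large $p$ whenever $\gamma\le1/2$.

## 7. SUMMARY

Precisely measured groups can destroy the minimaxity of parametric SURE shrinkage. For large total variance, the outcome is decided by comparing the ratio in (1.2) with $0.3399\ldots$. The boundary is the same whether one shrinks toward the origin, the grand mean, or a fitted location. The semiparametric estimators stay within a squared logarithm of the minimax risk for all variances, which gives a further reason to prefer them.

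We have not optimized the exponent $0.48$ or evaluated the constants $C$, so the theorems do not certify minimaxity for a particular small dataset. We also do not know whether the logarithms in Theorem 5.1 can be removed. Estimated variances and weighted losses are outside the scope of this article.

## APPENDIX: PROOFS

Write $\varepsilon=X-\theta$, and let $C$ denote absolute constants that may change from line to line. We write $Y=O_*(x)$ if $(E|Y|^q)^{1/q}\le C_qx$ for every $q\ge2$, with $C_q$ depending only on $q$. For a process, "uniformly" means that the supremum of its absolute value has this property. By Markov's inequality, $Y=O_*(x)$ implies $P(|Y|>xS^\delta)\le C_\delta S^{-4}$ for each fixed $\delta>0$. We refer to the three parametric estimators as cases 0, G, and M.

We first record some elementary bounds. Since $sA_i/(1+s)\le b_i(s)\le sA_i$,
$$\frac{sK}{1+s}\le F(s)\le\min\left\{sK,\ \sqrt K\,\|b(s)\|,\ S\right\},\qquad 0\le H(s)\le\min\{2F(s),S\}. \tag{A.1}$$
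Define $(Bx)_i=A_i\{x_i-m_0(x)\}$ and $W=\|B\theta\|^2$. In case M, both $\|T_sx\|$ and $\|Bx\|$ are minima over the location. It follows in all three cases that $V$ is nondecreasing and that
$$\frac{s}{1+s}\|Bx\|\le\|T_sx\|\le s\|Bx\|. \tag{A.2}$$
The function $V$ is also continuous on $[0,\infty]$.

Let $D(s)=\|T_sX\|^2-2\langle T_sX,\varepsilon\rangle$, so that $\Delta(\theta)=ED(\hat s)$. From $Q(\hat s)\le Q(0)=0$ and $E\|\varepsilon\|^4\le3S^2$, we get
$$\|T_{\hat s}X\|^2\le2F(\hat s)\le2S,\qquad \{ED(\hat s)^2\}^{1/2}\le6S. \tag{A.3}$$
Finally, $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$ gives $H(s)\ge2sK-3s^2K$. Combining this with (A.2) at $s=K/(W+3K)$ yields
$$\min_{s\le1/3}r(s)\le-\frac{K^2}{W+3K}. \tag{A.4}$$

*Lemma A.1.* (a) Let $\xi_i=v_i\varepsilon_i$ or $\xi_i=v_i(\varepsilon_i^2-A_i)$, with nonrandom $v_i$. Uniformly over monotone sequences $c\in[0,1]^p$,
$$\sum_ic_i\xi_i=O_*\Big(\big\{\textstyle\sum_i\operatorname{var}\xi_i\big\}^{1/2}\Big).$$

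(b) The variable $N=\sup\{|\langle v,\varepsilon\rangle|:v_1\ge\cdots\ge v_p\ge0,\ \|v\|\le1\}$ is $O_*(\sqrt{\log(eS)})$.

*Proof.* Summation by parts bounds the supremum in (a) by $2\max_k|\sum_{i\le k}\xi_i|$, as in Li (1986). Apply Doob's inequality and the Marcinkiewicz–Zygmund inequality, noting that the $L^q$ norm of $\xi_i$ is at most $C_q$ times its standard deviation.

For (b), consider the blocks $2^j\le i<2^{j+1}$, $j\ge0$, and let $Y_j$ be the largest absolute partial sum of the $\varepsilon_i$ within block $j$. By (a), $Y_j=O_*(\min\{2^j,S\}^{1/2})$. For each admissible $v$, we have $|\langle v,\varepsilon\rangle|\le\sum_jv_{2^j}Y_j$ and $\sum_j2^jv_{2^j}^2\le2$. Hence $N^2\le2\sum_j2^{-j}Y_j^2$. The claim follows from $\sum_j\min(1,2^{-j}S)\le C\log(eS)$. □

The parts of $Q$ and $D$ that are linear in the noise are built from
$$L_1(s)=\langle T_s\theta,\varepsilon\rangle,\qquad L_2(s)=\langle T_s\theta,T_s\varepsilon\rangle .$$

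*Lemma A.2.* (a) Let $\nu=\sqrt K+\log(eS)$. Uniformly in $s\in[0,\infty]$,
$$\begin{aligned}
\|T_s\varepsilon\|^2&=\textstyle\sum_iA_ib_i(s)^2+O_*(\nu),\\
Q(s)&=r(s)+2L_2(s)+O_*(\nu),\\
D(s)&=r(s)+2L_2(s)-2L_1(s)+O_*(\nu).
\end{aligned}$$

(b) For nonrandom $s'\in(0,\infty]$, both $L_1(s)$ and $L_2(s)$ are $O_*(\{V(s')\log(eS)\}^{1/2})$ uniformly in $s\le s'$.

*Proof.* In all three cases, $|m_s(\varepsilon)|\,\|b(s)\|\le N$. Therefore
$$\Big|\|T_s\varepsilon\|^2-\sum_ib_i^2\varepsilon_i^2\Big|\le3N^2,\qquad \Big|\langle T_s\varepsilon,\varepsilon\rangle-\sum_ib_i\varepsilon_i^2\Big|\le N^2 .$$
By Lemma A.1(a), replacing $\varepsilon_i^2$ by $A_i$ in these sums costs $O_*(\sqrt K)$ uniformly in $s$. Also $(1-\kappa)F(s)\le S/p\le1$. Expanding $Q$ and $D$ proves (a).

For (b), put $u_i(s)=\theta_i-m_s(\theta)$. Then
$$L_1(s)=\sum_ib_i(s)u_i(s)\varepsilon_i,\qquad L_2(s)=\sum_ib_i(s)^2u_i(s)\varepsilon_i-m_s(\varepsilon)\sum_ib_i(s)^2u_i(s).$$
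The last term vanishes in cases 0 and M. In case G, it is bounded for $s\le s'$ by
$$\sqrt p\,|\bar\varepsilon|\sqrt{V(s')}=O_*\big(\{V(s')K/S\}^{1/2}\big), \tag{A.5}$$
because $\sqrt p\,\bar\varepsilon$ has variance $S/p\le K/S\le1$. For $j=1,2$,
$$\sum_ib_i(s)^ju_i(s)\varepsilon_i=\sum_ib_i(s)^ju_i(s')\varepsilon_i+\{m_{s'}(\theta)-m_s(\theta)\}\sum_ib_i(s)^j\varepsilon_i . \tag{A.6}$$
When $s\le s'$, the ratios $b_i(s)/b_i(s')=(A_i+1/s')/(A_i+1/s)$ lie in $[0,1]$ and are monotone in $i$. Lemma A.1(a) with $v_i=b_i(s')^ju_i(s')$ shows that the first sum on the right is $O_*(\sqrt{V(s')})$ uniformly.

The second term occurs only in case M. There the Cauchy–Schwarz inequality gives
$$|m_{s'}(\theta)-m_s(\theta)|=\frac{|\sum_ib_i(s)^2u_i(s')|}{\|b(s)\|^2}\le\frac{\sqrt{V(s')}}{\|b(s)\|}, \tag{A.7}$$
so the term is at most $N\sqrt{V(s')}$ in absolute value. □

*Proof of Theorem 3.1.* Put $y=r_2-r_1$, and note that $-S\le r_1\le0$ and $r_2\ge-S$. The definition of $c_0$, Chebyshev's inequality, and (A.1) give
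$$\Psi\le\min\{c_0\sigma,\ 4\sigma^2/|y|\},\qquad \sigma^2\le V(s^\circ)\le r_2+S. \tag{A.8}$$
If $V(s^\circ)>10S$, then $y\ge r_2\ge0.9V(s^\circ)$, and so $\Psi\le5$. Otherwise $\Psi\le c_0\sqrt{10S}$. In view of (A.3), the theorem holds for bounded $S$, and we may assume that $S$ is large.

By (A.1) and $K\le S^{0.8}$,
$$s_*\ge S^{0.15},\qquad \|b(s)\|\ge S^{0.55}\quad\text{for }s\ge s_*. \tag{A.9}$$
Define the nonrandom intervals
$$I_1=\{s\le s_*:V(s)\le10S^{0.95}\},\qquad I_2=\{s\ge s_*:V(s)\le10S\}.$$
The minimum $r_1$ is attained in $I_1$, since $r(s)\le0$ implies $V(s)\le2F(s)$. By Lemma A.2(b), $L_1$ and $L_2$ are $O_*(S^{0.475}\sqrt{\log S})$ uniformly on $I_1$.

*Step 1: On $I_2$, the noise is essentially a single normal variable.* Suppose that $I_2$ is nonempty. Let $s'=\max I_2$, $\eta=S^{-0.1}$, and $Z'=\sum_{A_i\ge\eta}u_i(s')\varepsilon_i$. We claim that
$$L_j(s)=Z'+O_*(S^{0.45})\qquad\text{uniformly on }I_2,\quad j=1,2. \tag{A.10}$$
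There are four errors to bound.

- The term (A.5) is $O_*(\sqrt K)=O_*(S^{0.4})$.
- By (A.7), (A.9), and Lemma A.1(a), the last term of (A.6) is $O(S^{-0.05})\cdot O_*(\sqrt S)$.
- In the first sum on the right of (A.6), the indices with $A_i<\eta$ contribute $O_*(\sqrt{\eta V(s')})=O_*(S^{0.45})$, by the argument following (A.6).
- The remaining error is $\sum_{A_i\ge\eta}\{1-b_i(s)^j\}u_i(s')\varepsilon_i$. The coefficients in braces are monotone in $i$ and at most $2/(\eta s_*)\le2S^{-0.05}$. Also $\sum_{A_i\ge\eta}u_i(s')^2\le4V(s')$, because $b_i(s')\ge1/2$ for these indices. By Lemma A.1(a), this error is $O_*(S^{0.45})$.

This proves (A.10). If $s^\circ\in I_2$, we may replace $Z'$ in (A.10) by $Z=L_1(s^\circ)$, which has the $N(0,\sigma^2)$ distribution.

*Step 2: Localization of $\hat s$.* Let $\zeta=S^{0.48}$. By Lemma A.2 and Step 1, there is an event $\Omega$ with $P(\Omega^c)\le CS^{-4}$ on which
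$$\begin{aligned}
&\|T_s\varepsilon\|^2\le F(s)+\zeta&&\text{for all }s,\\
&|Q-r|\le\zeta,\quad|D-r|\le\zeta&&\text{on }I_1,\\
&|Q-r-2Z|\le\zeta,\quad|D-r|\le\zeta&&\text{on }I_2,\text{ provided that }s^\circ\in I_2 .
\end{aligned}\tag{A.11}$$
By (A.3), $E\{|D(\hat s)|;\Omega^c\}=O(1)$. On $\Omega$,
$$V(\hat s)\le2\|T_{\hat s}X\|^2+2\|T_{\hat s}\varepsilon\|^2\le6F(\hat s)+2\zeta\le8S. \tag{A.12}$$
Thus $\hat s\in I_1$ if $\hat s\le s_*$, and $\hat s\in I_2$ otherwise. In the first case, comparing $Q(\hat s)$ with $Q$ at a point attaining $r_1$ gives $r_1\le r(\hat s)\le r_1+2\zeta$. Hence $|D(\hat s)-r_1|\le3\zeta$.

If $s^\circ\notin I_2$, then $V(s)\ge r_2>9S$ for all $s\ge s_*$, so $\hat s<s_*$ on $\Omega$. Then $\Delta(\theta)=r_1+O(\zeta)$. Since $r_1<r_2$ and $\Psi\le5$, the theorem holds in this case.

*Step 3: The choice between the two intervals.* Now let $s^\circ\in I_2$, so that $|y|\le11S$. On $\Omega$, comparison with $Q(s^\circ)$ shows that $|D(\hat s)-r_2|\le3\zeta$ when $\hat s>s_*$. Moreover, (A.11) forces $\hat s>s_*$ if $y+2Z<-2\zeta$, and $\hat s\le s_*$ if $y+2Z>2\zeta$.

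If $|y|\le4\zeta$ or $\sigma=0$, these facts give $\Delta(\theta)=\min(r_1,r_2)+O(\zeta)$, and $\Psi=O(\zeta)$ as well. Otherwise they give
$$\Delta(\theta)=\min(r_1,r_2)+|y|\,\pi+O(\zeta)$$
for some number $\pi$ with
$$\Phi\!\left(-\frac{|y|+2\zeta}{2\sigma}\right)\le\pi\le\Phi\!\left(-\frac{|y|-2\zeta}{2\sigma}\right).$$
By the mean value theorem, $|y|\pi$ differs from $\Psi$ by at most
$$\frac{|y|\zeta}{\sigma}\,\Phi'\!\left(\frac{|y|}{4\sigma}\right)\le4\zeta\sup_{x\ge0}x\Phi'(x)\le\zeta .\qquad\square$$

*Proof of Corollary 3.1.* We may assume that $S$ is large. Since $y\ge r_2$, (A.8) gives
$$\Psi\le c_0\sqrt S+S^{0.1}\quad\text{if }r_2\le S^{0.6},\qquad\quad \Psi\le8S^{0.4}\quad\text{if }r_2>S^{0.6}. \tag{A.13}$$
With Theorem 3.1, this proves the upper bound.

For the lower bound, take $\theta=te_1$, where $t>0$ and $e_1=(1,0,\ldots,0)$. In all three cases,
$$\|T_se_1\|\le1,\qquad (T_se_1)_1=\frac{s}{1+s}\{1-m_s(e_1)\},\qquad 0\le m_s(e_1)\le\max\{p^{-1},\|b(s)\|^{-2}\}. \tag{A.14}$$
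By (A.9), $\sigma^2$ and all values $V(s)$ with $s\ge s_*$ lie between $t^2(1-4S^{-0.15})$ and $t^2$. Since $H\le S=H(\infty)$,
$$t^2(1-4S^{-0.15})-S\le r_2\le t^2-S,\qquad -2S^{0.95}\le r_1\le0 .$$
The difference $y=r_2-r_1$ is continuous in $t$. It is negative at $t^2=S/2$ and at least $S/2$ at $t^2=2S$. Choose $t$ between these values so that $y=2x_0\sqrt S$. The displayed bounds then give $\sigma=\sqrt S\{1+O(S^{-0.05})\}$ and
$$t^2=S+O(S^{0.95}),\qquad \Psi=c_0\sqrt S+O(S^{0.45}). \tag{A.15}$$
Theorem 3.1 completes the proof. □

An additive error cannot determine the sign of $\Delta(\theta)$ for remote $\theta$. The next lemma handles those values.

*Lemma A.3.* There is an absolute constant $M_0$ such that $W\ge M_0S$ implies $\Delta(\theta)\le C$. If in addition $K\ge12$, then $\Delta(\theta)<0$.

*Proof.* Take $M_0\ge32$. The matrix $B$ is $\operatorname{diag}(A)$, possibly multiplied on one side by an orthogonal projection, so its operator norm is at most one. In cases 0, G, and M, the sum $\sum_iA_iB_{ii}$ equals $K$, $K-K/p$, and $K-\sum_iA_i^4/K$, respectively. It is therefore at least $K-1$.

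Let $\Gamma=\{\|\varepsilon\|\le\sqrt W/2\}$. Since $E\|\varepsilon\|\le\sqrt W/4$, Gaussian concentration gives $P(\Gamma^c)\le e^{-W/32}<1/2$. On $\Gamma$, the quantity $\hat W=\|BX\|^2$ lies in $[W/4,9W/4]$. We compare $T_{\hat s}X$ with
$$g(X)=\frac{\kappa K}{U}BX,\qquad U=\max(\hat W,W/4),$$
and we write $D_g=\|g\|^2-2\langle g,\varepsilon\rangle$.

The map $g$ is Lipschitz. It satisfies $\|g\|^2\le\kappa K^2/U$ and $\sum_iA_i\,\partial g_i/\partial X_i\ge\kappa K(K-3)/U$ almost everywhere. Stein's identity yields
$$ED_g\le-\kappa K(K-6)\,E(1/U). \tag{A.16}$$
The right side is always at most $36/W$. When $K\ge12$, it is at most $-K^2/(18W)$.

We next show that, for $0<s\le1$,
$$\|T_sx-sBx\|\le5s^2\|Bx\|. \tag{A.17}$$
Put $v_i=x_i-m_0(x)$, so that $(T_sx)_i=b_iv_i-b_im_s(v)$. Since $|b_i-sA_i|\le s^2A_i$, the vector $(b_iv_i)_i$ is within $s^2\|Bx\|$ of $sBx$. In cases 0 and G, $m_s(v)=0$. In case M, $\sum_iA_i^2v_i=0$, and so
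$$\|b\|\,|m_s(v)|=\frac{|\sum_i(b_i^2-s^2A_i^2)v_i|}{\|b\|}\le\frac{2s^3\sqrt K\,\|Bx\|}{s\sqrt K/2}=4s^2\|Bx\| .$$
This proves (A.17).

On $\Gamma$, (A.2) and (A.3) give $\{\hat s/(1+\hat s)\}^2\le8S/W\le1/4$, so $\hat s\le1$. Also $\hat s>0$, because $Q$ is negative for small positive $s$. Hence $Q'(\hat s)=0$. Using $sb_i'=b_i(1-b_i)$, we obtain
$$\sum_i(1-b_i)(T_{\hat s}X)_i^2=\kappa\sum_iA_ib_i(1-b_i),\qquad b_i=b_i(\hat s).$$
In case M, the derivative of the location does not contribute, since the location is optimal for each $s$. By (A.1), (A.2), and $1/(1+\hat s)\le1-b_i\le1$,
$$(1+\hat s)^{-2}\le\frac{\hat s\hat W}{\kappa K}\le(1+\hat s)^3 .$$
Thus $\hat s\le32K/W$ and $|\hat s-\kappa K/\hat W|\le CK^2/W^2$. Together with (A.17), this gives
$$\|T_{\hat s}X-g\|\le CK^2W^{-3/2}\qquad\text{on }\Gamma.$$

Both $\|T_{\hat s}X\|$ and $\|g\|$ are always at most $2\sqrt S$. Therefore $|D(\hat s)-D_g|\le CK^2W^{-3/2}(\sqrt S+\|\varepsilon\|)$ on $\Gamma$. Using the Cauchy–Schwarz inequality on $\Gamma^c$, we conclude that
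$$|\Delta(\theta)-ED_g|\le\frac{CK^2\sqrt S}{W^{3/2}}+CSe^{-W/64}\le\frac{C'}{\sqrt{M_0}}\cdot\frac{K^2}{W},$$
where $C'$ does not depend on $M_0$. Choose $M_0$ so that $C'/\sqrt{M_0}<1/18$, and apply (A.16). □

*Proof of Theorem 4.1.* For bounded $S$, part (a) follows from (A.3). Since $K^2/S\le S$, the hypothesis of part (b) forces $S^{0.52}\ge C$. By taking $C$ large, we may thus assume throughout that $S$ is large, and that $K\ge12$ in part (b).

*Upper bound and dominance.* Lemma A.3 settles all $\theta$ with $W\ge M_0S$. Let $W<M_0S$. By (A.4),
$$\min_{s\le1/3}r(s)\le-\frac{K^2}{(M_0+3)S}. \tag{A.18}$$

Suppose first that $K>S^{0.8}$. The interval $I=\{s:V(s)\le10S\}$ contains the minimizers of $r$. By Lemma A.2, outside an event of probability $CS^{-4}$, both $|Q-r|$ and $|D-r|$ are at most $S^{0.55}$ on $I$, and $\|T_s\varepsilon\|^2\le F(s)+S^{0.55}$ for all $s$. As in (A.12), it follows that $\hat s\in I$, and hence that $D(\hat s)\le\min_sr(s)+3S^{0.55}$. By (A.3) and (A.18),
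$$\Delta(\theta)\le-\frac{S^{0.6}}{M_0+3}+O(S^{0.55})<0 .$$

Now suppose that $K\le S^{0.8}$, so that Theorem 3.1 applies. If $r_2>S^{0.6}$, then (A.13) and (A.18) give
$$\Delta(\theta)\le-\frac{K^2}{(M_0+3)S}+O(S^{0.48}). \tag{A.19}$$
If $r_2\le S^{0.6}$, then (A.2), (A.8), and (A.9) give
$$W+3K\le(1+1/s_*)^2V(s^\circ)+3K\le S\{1+O(S^{-0.15})\}.$$
By (A.4) and $K^2/S\le S^{0.6}$, we have $r_1\le-K^2/S+O(S^{0.45})$. With (A.13), this yields
$$\Delta(\theta)\le c_0\sqrt S-\frac{K^2}{S}+O(S^{0.48}). \tag{A.20}$$
This proves the upper bound in (a). Under the hypothesis of (b) with $C$ large, the right sides of (A.19) and (A.20) are both negative, which proves (b).

*Lower bound.* Since $\sup_\theta\Delta(\theta)\ge0$, we may assume that $K^2\le S^{3/2}$. Take $\theta=te_1$ as in (A.15), for which $r_1<r_2$. By Theorem 3.1, it suffices to show that
$$r_1\ge-K^2/S-O(S^{0.48}).$$
Let $s\le s_*$ attain $r_1$. Then $V(s)\le2F(s)\le2S^{0.95}$.

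Suppose that $K\ge4$. In all three cases, $0\le m_0(e_1)\le1/K$, so $W\ge t^2(1-2/K)\ge t^2/2$. By (A.2), $s=O(S^{-0.025})$. Consequently,
$$r_1\ge\frac{s^2W}{(1+s)^2}-2sK\ge-\frac{(1+s)^2K^2}{W}\ge-\frac{K^2}{S}\left\{1+O(K^{-1})+O(S^{-0.025})\right\}.$$
Since $K^2/S\le\sqrt S$, the last expression is $-K^2/S-O(S^{0.475})$.

Suppose that $K<4$. If $r_1<-S^{0.4}$, then $F(s)>S^{0.4}/2$. By (A.1), both $s$ and $\|b(s)\|$ then exceed $S^{0.4}/8$. Now (A.14) gives $V(s)\ge t^2/4>2S^{0.95}$, a contradiction. Hence $r_1\ge-S^{0.4}$. □

*Proof of Corollary 4.1.* Apply Theorem 4.1, using $c_0\sqrt S-K^2/S=(c_0-\tau)\sqrt S$. □

*Proof of Corollary 4.2.* The new observations increase $S$ by $\sqrt m$ and $K$ by one. Apply Theorem 4.1(a). □

*Proof of Corollary 4.3.* In both parts, $S\ge p/\rho\ge\rho$, so Corollary 4.1 applies. For (a), $K\ge S^2/p$ gives $\tau\ge S^{5/2}/p^2\ge(p/\rho^5)^{1/2}$.

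For (b), $K\le1+p/\rho^2$ gives $\tau\le(1+\rho^2/p)^2(p/\rho^5)^{1/2}$. This is at most $4\rho^{-1/2}$ if $p\le\rho^4$, and at most $(1+\rho^{-2})^2(c_0^2-\delta)^{1/2}$ otherwise. □

*Proof of Theorem 5.1.* We begin with a bound that is uniform in the location. Put
$$U_k(\mu)=\sum_{i\le k}(\theta_i-\mu)^2,\qquad R_k(\mu)=\sum_{i\le k}(\theta_i-\mu)\varepsilon_i,$$
and let $\Lambda$ be the supremum of $|R_k(\mu)|/\{1+U_k(\mu)\}^{1/2}$ over all $(k,\mu)$ with $U_k(\mu)\le10S^6$. We claim that
$$E\Lambda^2\le C\log(eS). \tag{A.21}$$

For $j\ge1$, let $k_j$ be the largest $k$ with $\min_\mu U_k(\mu)\le2^j$, and let $\mu_j$ minimize $U_{k_j}$. By Doob's inequality, $R_j^*=\max_{k\le k_j}|R_k(\mu_j)|$ has second moment at most $4\cdot2^j$. If $2^{j-1}\le1+U_k(\mu)<2^j$, then $k\le k_j$ and
$$\sqrt k\,|\mu-\mu_j|\le U_k(\mu)^{1/2}+U_k(\mu_j)^{1/2}\le2^{1+j/2}.$$
Hence $|R_k(\mu)|\le R_j^*+2^{1+j/2}N$. It follows that $\Lambda^2\le C\sum_j2^{-j}(R_j^*)^2+CN^2$, where the sum has $O(\log(eS))$ terms. Lemma A.1(b) now gives (A.21).

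Let $g_i=\hat b_i(X_i-\hat\mu)$ and $D=\|g\|^2-2\langle g,\varepsilon\rangle$, so that $\Delta(\theta)=ED$. On any level set $J$ of $\hat b$ with a positive value, that value can be lowered slightly without violating (MON). Optimality therefore implies
$$\sum_{i\in J}g_i^2\le\sum_{i\in J}A_i\hat b_i, \tag{A.22}$$
and the same inequality is trivial on the zero level set. In particular, $\|g\|^2\le S$. On the event $\|\varepsilon\|^2>4S^2$, we thus have $D\le2\|\varepsilon\|^2$, and this event contributes at most $2E\|\varepsilon\|^4/(4S^2)\le3/2$ to $ED$. From now on, assume that $\|\varepsilon\|^2\le4S^2$.

Let $t_0=S^{-2}$, and split $D=D'+D''$ according to whether $\hat b_i>t_0$ or $\hat b_i\le t_0$. By (A.22), $D''\le1/S+2\|\varepsilon\|/\sqrt S$, and this bound has expectation at most $3$.

To bound $D'$, put $c_i=\hat b_i1\{\hat b_i>t_0\}$, a nonincreasing sequence, and define
$$F_c=\sum_ic_iA_i,\qquad P_c=\sum_ic_i\varepsilon_i^2,\qquad V_c=\sum_ic_i^2(\theta_i-\hat\mu)^2 .$$
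By (A.22),
$$D'\le F_c-2P_c-2\sum_ic_i(\theta_i-\hat\mu)\varepsilon_i,\qquad V_c\le2F_c+2P_c\le10S^2. \tag{A.23}$$

For $0<t<1$, let $k(t)=\#\{i:c_i>t\}$ and $\bar t=\max(t,t_0)$. Then $U_{k(t)}(\hat\mu)\le V_c/t_0^2\le10S^6$. Since $k(t)$ is constant on $(0,t_0]$,
$$\sum_ic_i(\theta_i-\hat\mu)\varepsilon_i=\int_0^1R_{k(t)}(\hat\mu)\,dt,\qquad V_c=\int_0^12t\,U_{k(t)}(\hat\mu)\,dt\ge\int_0^1\bar t\,U_{k(t)}(\hat\mu)\,dt .$$
The definition of $\Lambda$ gives
$$2|R_{k(t)}(\hat\mu)|\le\frac{\bar t}{16}\{1+U_{k(t)}(\hat\mu)\}+\frac{16\Lambda^2}{\bar t}.$$
Integrating and substituting in (A.23), we obtain
$$D'\le\frac{15}{8}\left(\frac35F_c-P_c\right)+1+16\Lambda^2(1+2\log S).$$

Because $c$ is nonincreasing with values in $[0,1]$,
$$\frac35F_c-P_c\le Y:=\max_{0\le k\le p}\sum_{i\le k}\left(\frac35A_i-\varepsilon_i^2\right).$$
With $h=2/5$, we have $E\exp\{h(3A_i/5-\varepsilon_i^2)\}\le\exp(-2hA_i/5+h^2A_i^2)\le1$. The maximal inequality for nonnegative supermartingales gives $P(Y\ge x)\le e^{-hx}$, so $EY\le5/2$. Taking expectations and using (A.21) proves the theorem. □
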